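# Escaping the curse of dimensionality in sparse functional principal component analysis under positive partial transposes

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the principal components of a centred random field on $[0,1]^d$ when each of $n$ realizations is measured, with noise, at two locations. Assume bounded fourth moments and smoothness $\beta$ in each argument. Without further structure, the excess of unexplained variance over the Karhunen–Loève optimum decays with minimax exponent $2\beta/(4\beta+d)$. We show that this exponent stops tending to 0 with $d$ if the partial transposes of the covariance are positive semidefinite. The condition holds for all stationary, fully symmetric or weakly separable fields. With locations that are chosen in advance, a polynomial time procedure based on marginal covariances attains the exponent $\min\{2\beta/(4\beta+1),(2\beta+d-1)/(4\beta+3d-2)\}$, up to a factor $d^3\log^2 n$. For every $d$ and $\beta$, no estimator and no two-point design has a better exponent over this class, even for the first component. With independent uniform locations the optimal exponent also stays bounded away from 0, but it is strictly smaller when $d\ge3$ and $\beta\ge1/2$.

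*Keywords*: Curse of dimensionality; Functional data analysis; Marginal kernel; Minimax rate; Partial transpose; Sparse design

## 1. Introduction

Functional data are often indexed by several arguments, such as age and calendar year, or three spatial co-ordinates and time. We consider $n$ independent copies of a centred process $X$ on $[0,1]^d$, each measured with error at only two locations. Let $C(s,u)=E\{X(s)X(u)\}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Functional principal component analysis (FPCA) looks for orthonormal functions $h_1,\dots,h_N$ that leave as little variance as possible unexplained. The Karhunen–Loève eigenfunctions are optimal, and the price of any other choice is

$$\mathcal E_N(h)=\sum_{k=1}^N\lambda_k-\sum_{k=1}^N\langle h_k,Ch_k\rangle. \tag{1}$$

This criterion requires no eigengaps (Reiss and Wahl, 2020). If only smoothness of order $\beta$ is assumed, its best rate is $n^{-\alpha_0}$ up to logarithms, where $\alpha_0=2\beta/(4\beta+d)$ tends to 0 with $d$.

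Chen *et al.* (2017) proposed to avoid this difficulty by using marginal covariances. For a *cut* $a\in\{1,\dots,d-1\}$, write $s=(x,z)$, where $x$ holds the first $a$ arguments, and let

$$G_a(x,y)=\int C\{(x,z),(y,z)\}\,\mathrm dz. \tag{2}$$

Their marginal FPCA and product FPCA are built from the eigenfunctions of such kernels. They proved that these expansions nearly minimize the unexplained variance among expansions of the same form, and argued that marginal kernels give faster convergence under sparse designs. Those expansions are, however, a different target from the Karhunen–Loève expansion. We ask whether marginal covariances can deliver the unrestricted optimum without the curse of dimensionality, and at what rate.

The theory of sparse FPCA under smoothness and eigenvalue conditions is well developed (Yao *et al.*, 2005; Hall *et al.*, 2006; Yan and Yao, 2026; Belhakem, 2026). For several arguments, the closest results rely on exact structure or additional smoothness. Masak *et al.* (2022) obtained one-argument rates for surfaces with a separable covariance, an assumption that data can contradict (Aston *et al.*, 2017). Wang *et al.* (2022) used tensor product reproducing kernel Hilbert spaces, which call for mixed derivatives whose total order grows with $d$.

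Our condition is an inequality. We require that exchanging the last $d-a$ arguments of the two locations leaves the kernel $C$ positive semidefinite. This *positive partial transpose* (PPT) condition holds for many standard models. Unlike separability, it removes no free parameters: on a finite grid it defines a convex cone of full dimension. Nevertheless, we prove that under the best design the minimax exponent becomes

$$\alpha_1=\min\Big(\frac{2\beta}{4\beta+1},\ \frac{2\beta+d-1}{4\beta+3d-2}\Big). \tag{3}$$

For $\beta\le1/2$ this is the exponent for curves, whatever the dimension. For $\beta\ge1/2$ it is at least $1/3$, and it equals $\alpha_0$ with $\beta$ replaced by $\beta+(d-1)/2$. The condition is then worth exactly $(d-1)/2$ derivatives. We also treat the classical design with independent uniform locations; see Table 1.

**Table 1.** Minimax exponents for $\mathcal E_1$ when $\beta=1$

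| | $d=1$ | $d=2$ | $d=4$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|---|
| No structure, best design | 2/5 | 1/3 | 1/4 | 1/7 | 0 |
| PPT, independent locations | 2/5 | 3/8 | 1/3 | in [2/7, 7/24] | 1/4 |
| PPT, best design | 2/5 | 3/8 | 5/14 | 11/32 | 1/3 |

Several tools come from other fields. The PPT condition is due to Peres (1996), and its consequence (5) below follows from the reduction criterion of quantum information theory (Horodecki and Horodecki, 1999; Cerf *et al.*, 1999). Sweeping through successive marginals underlies tensor train approximation (Oseledets, 2011; Nouy, 2019) and the tomography of matrix product states (Cramer *et al.*, 2010; Bakshi *et al.*, 2024). There the benchmark is an object of low tensor rank, whereas the benchmark in equation (1) is unrestricted. Pairs of points with shared co-ordinates were used by Kushilevitz and Mansour (1993) to find large Fourier coefficients. To our knowledge, the use of the PPT condition for functional data, the multiscale estimator and the rates are new.

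Sections 2 and 3 describe the model and the estimators. The results are stated in Section 4 and discussed in Section 5. All proofs are in Appendix A.

## 2. Sequential marginal principal component analysis

### 2.1. Modelling

For each subject we observe locations $S,S'$, independent of the jointly measurable process $X$, and responses $Y=X(S)+\varepsilon$ and $Y'=X(S')+\varepsilon'$. Given $X$ and the locations, the errors have mean 0 and are uncorrelated. Hence $E(YY'\mid S,S')=C(S,S')$. Kernels are identified with their operators. We write $\|\cdot\|$ for the $L^2$-norm or the operator norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

The partial transpose of $C$ at cut $a$ is the symmetric kernel

$$C^{[a]}\{(x,z),(y,z')\}=C\{(x,z'),(y,z)\}. \tag{4}$$

We call $C$ PPT if $C^{[a]}\ge0$ for every cut. The following covariances are PPT.

(a) *Stationary covariances.* If $C(s,u)$ depends only on $s-u$, then $C^{[a]}$ is the covariance of the reflected field $X(x,\mathbf 1-z)$.

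(b) *Fully symmetric covariances*, meaning that $C^{[a]}=C$ at each cut; see Gneiting (2002) for the space–time case. All mixtures of products of one-argument covariances have this property.

(c) *Product expansions with uncorrelated scores.* If $X=\sum_k\chi_kf_k$, where the $\chi_k$ are uncorrelated and each $f_k$ is a product of univariate functions, then case (b) applies. This covers weak separability (Lynch and Chen, 2018) and, for two arguments, partial separability (Zapata *et al.*, 2022).

(d) *Sums and pointwise products* of continuous PPT covariances. Both operations commute with (4) and preserve positive semidefiniteness.

The condition matters because, by lemma 1, it implies that

$$\|C\|\le\|G_a\|, \tag{5}$$

and it survives linear filtering on either side of the cut. Thus directions with small *marginal* eigenvalues cannot hide a large *joint* principal component, even if together they carry much of the variance.

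We apply this fact separately to frequency bands. Let $r=\lceil\beta\rceil$. Let $\Pi_l$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-l}$. For a tuning constant $0<\theta\le r^{-2\beta}$, let $l^*$ be the largest integer with $r2^{l^*}\le\theta^{-1/(2\beta)}$.

By telescoping, the range of $\Pi_{l^*}^{\otimes d}$ is the orthogonal sum of $J=1+dl^*$ product spaces $V_1\otimes\dots\otimes V_d$, which we call *boxes*. The base box has level $l=0$ and all $V_a$ equal to the range of $\Pi_0$. For $1\le l\le l^*$ and $1\le b\le d$, box $(l,b)$ has

$$V_a=\operatorname{ran}\Pi_{l-1}\ \ (a<b),\qquad V_b=\operatorname{ran}(\Pi_l-\Pi_{l-1}),\qquad V_a=\operatorname{ran}\Pi_l\ \ (a>b).$$

With a box of level $l$ we associate the numbers

$$m=r2^l\ge\max_a\dim V_a,\qquad R=\lfloor m^{-2\beta}/\theta\rfloor\ge1$$

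and a filtered process $X^\circ$. For the base box $X^\circ=X$. For box $(l,b)$, $X^\circ$ is obtained by applying $\Pi_l-\Pi_{l-1}$ to argument $b$. The marginal covariances of $X^\circ$ are denoted by $G_a^\circ$.

### 2.2. Estimating procedures

Since only moments are assumed, we average symmetric matrices $Z_1,\dots,Z_k$ by the truncated mean of Catoni (2012) and Minsker (2018),

$$\frac1{kt}\sum_{i=1}^k\Phi(tZ_i),\qquad \Phi(v)=\operatorname{sgn}(v)\log(1+|v|+v^2/2). \tag{6}$$

Here $\Phi$ acts on eigenvalues and $t$ is specified in lemma 2.

*Step 1 (nested design)*: form disjoint groups of $n_0=\lfloor n/(Jd)\rfloor$ subjects, one for each combination of a box and a cut, and one final group. In the final group $S$ and $S'$ are independent and uniform. In a group for cut $a$, let $S=(x,z)$ be uniform and $S'=(y,z')$, where $y$ is uniform and independent of $S$. The remaining arguments $z'$ and a weight $\omega$ are defined as follows.

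(i) For the base box, and for box $(l,b)$ with $b\le a$, put $z'=z$ and $\omega=1$.

(ii) For box $(l,b)$ with $b>a$, let $z'$ equal $z$ except that $S'_b$ is redrawn uniformly from the dyadic interval of length $2^{1-l}$ containing $S_b$. Put $\omega=2^{1-l}k_l(S_b,S'_b)$, where $k_l$ is the kernel of $\Pi_l-\Pi_{l-1}$.

All locations can be drawn before any response is seen.

*Step 2 (marginal sweep)*: in each box start from $U_0=\mathbb R$. For $a=1,\dots,d-1$, let $W_a=U_{a-1}\otimes V_a$ and let $w$ be a vector of orthonormal basis functions of $W_a$. Let $\hat M_a$ be the truncated mean, over the group for this box and cut, of

$$Z=\tfrac12\,\omega YY'\{w(x)w(y)^{\rm T}+w(y)w(x)^{\rm T}\}. \tag{7}$$

Let $U_a\subset W_a$ be spanned by the leading $\min(R,\dim W_a)$ eigenvectors of $\hat M_a$. The output of the box is $W_d=U_{d-1}\otimes V_d$.

*Step 3 (joint analysis)*: let $\mathcal W$ be the sum of the outputs. Compute $\hat M$ from the final group as in step 2, with a basis of $\mathcal W$, $x=S$, $y=S'$ and $\omega=1$. Its ordered eigenvectors give $\hat h_1,\hat h_2,\dots$, and the positive parts of its eigenvalues give $\hat\lambda_1,\hat\lambda_2,\dots$. Beyond $\dim\mathcal W$, complete the orthonormal system arbitrarily and put $\hat\lambda_k=0$. Let $\hat C$ be the Hilbert–Schmidt projection of $\hat M$ onto the positive semidefinite operators on $\mathcal W$ with trace at most $B$, the constant in assumption 1 below.

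If $\theta>r^{-2\beta}$ or $n<Jd$, we return $\hat C=0$, $\hat\lambda_k=0$ and arbitrary orthonormal functions.

## 3. Independent locations

When $S$ and $S'$ are independent and uniform for all subjects, the unbiased statistics (7) for the marginal kernels are unavailable. We then search over the spaces that a sweep could produce, and shorten the search by sweeping from both ends.

Let $a_0=\lceil d/2\rceil$. In each box take any chains

$$U_a\subset U_{a-1}\otimes V_a\ \ (a<a_0),\qquad U'_a\subset V_a\otimes U'_{a+1}\ \ (a>a_0),$$

with $U_0=U'_{d+1}=\mathbb R$. The dimension of each subspace is to be the smaller of $R$ and the dimension of the space containing it. The sum over boxes of $U_{a_0-1}\otimes V_{a_0}\otimes U'_{a_0+1}$ is called *admissible*. All admissible spaces have the same dimension; let $N'$ be the smaller of this dimension and $N$.

In Appendix A.3 we construct a finite set $\mathcal H$ of orthonormal $N'$-tuples. Every orthonormal $N'$-tuple in an admissible space is within $1/n$ of a member of $\mathcal H$, function by function. The estimator $\tilde h$ is the member that maximizes the truncated mean of $YY'\sum_{k\le N'}h_k(S)h_k(S')$, completed arbitrarily to $N$ orthonormal functions. It is arbitrary if $\theta>r^{-2\beta}$.

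## 4. Theoretical properties

*Assumption 1.* $E\{X(s)^2\}\le B$ for all $s$, and $E(Y^4\mid S,S')$ and $E(Y'^4\mid S,S')$ are at most $B^2$.

*Assumption 2.* $E\|X-\Pi_l^{(b)}X\|^2\le L2^{-2\beta l}$ for all $l\ge0$ and $b\le d$, where $\Pi_l^{(b)}$ is $\Pi_l$ acting on argument $b$.

*Assumption 3.* The covariance $C$ is PPT.

Assumption 2 follows from mean-square Hölder or Sobolev smoothness of order $\beta$ in each argument separately. It involves no mixed derivatives. In theorems 1 and 2, the constant $c$ depends only on $\beta$, $B$ and $L$.

*Theorem 1.* Under assumptions 1–3, use the design and estimators of Section 2.2 with $\theta=n^{-\alpha_1}$. Then, for all $n\ge3$, $d\ge1$ and $N\ge1$,

$$\frac1N E\{\mathcal E_N(\hat h)\}+E\sup_k|\hat\lambda_k-\lambda_k|+E\|\hat C-C\|_{\rm HS}^2\le c\,d^3(\log n)^2\,n^{-\alpha_1}.$$

The estimators can be computed, and evaluated at any point, in time polynomial in $n$ and $d$.

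A number of subjects polynomial in $d$ therefore suffices for any fixed accuracy, both for the principal components and for the whole $2d$-variate covariance function. For independent locations define

$$\alpha_2=\min_{1\le j\le d}\frac{2\beta+\lfloor j/2\rfloor}{4\beta+2\lfloor j/2\rfloor+j}\ \ge\ \min\Big(\frac{2\beta}{4\beta+1},\frac14\Big),\qquad \alpha_3=\frac{4\beta+d}{8\beta+4d}.$$

*Theorem 2.* Under assumptions 1–3, with independent uniform locations and $\theta=n^{-\alpha_2}$, we have for all $n\ge3$, $d\ge1$ and $N\ge1$

$$E\{\mathcal E_N(\tilde h)\}\le c\,Nd^2(\log n)\,n^{-\alpha_2}.$$

In the lower bounds, a *design* is any rule for choosing two locations per subject. It may use the data from earlier subjects.

*Theorem 3.* Fix $d$ and $\beta$. Consider Gaussian processes with independent standard normal errors that satisfy assumptions 1 and 2 with $B=4$ and $L=1$. There is $c'>0$, depending on $d$ and $\beta$, such that for all large $n$ the worst case value of $E(\mathcal E_1)$ for any estimator is at least

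(a) $c'n^{-\alpha_0}$, for every design;

(b) $c'n^{-\alpha_1}$, for every design, if assumption 3 is also imposed;

(c) $c'n^{-\alpha_3}/\log n$, for independent uniform locations and $d\ge2$, if assumption 3 is also imposed.

Theorems 1 and 3(b) identify $\alpha_1$ as the minimax exponent. Since $\alpha_1>\alpha_0$ for $d\ge2$, part (a) shows that assumption 3 cannot be dropped.

For independent locations the minimax exponent lies between $\alpha_2$ and $\min(\alpha_1,\alpha_3)$. These bounds agree if $d\le2$, if $\beta\le1/4$, or if $d$ is even and $d\le4\beta$. They always have the common limit $\min\{2\beta/(4\beta+1),1/4\}$ as $d\to\infty$. If $d\ge3$ and $\beta\ge1/2$, then $\alpha_3<\alpha_1$. In that case the nested design has a strictly better worst case rate than any method that uses independent locations.

There is also a computational difference. In the *noisy parity problem* we receive independent pairs $(x,y)$, with $x$ uniform on $\{-1,1\}^d$. We must decide whether $y$ is an independent random sign, or equals $\prod_{a\in A}x_a$ for an unknown set $A$, flipped independently with probability $1/4$. This problem is widely believed to have no polynomial time solution; see Blum *et al.* (2003).

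*Proposition 1.* For independent uniform locations, suppose that some estimator can be computed and evaluated in time polynomial in $n$ and $d$. Suppose also that, for fixed $c,k,\eta>0$, it has $E(\mathcal E_1)\le cd^kn^{-\eta}$ whenever assumptions 1–3 hold with $B=4$ and $L=1$. Then the noisy parity problem can be solved in randomized polynomial time.

## 5. Discussion

For PPT fields, marginal kernels locate the joint principal components, and do so with the optimal exponent. The components $\hat h_k$ are generally not single products, so they are less directly interpretable than those of Chen *et al.* (2017). They are still assembled from functions of one argument.

Two assumptions can be relaxed. First, under the nested design an unknown mean can be removed by measuring two subjects at the same locations and dividing their difference by $\sqrt2$. This affects only constants and needs no smoothness of the mean. Second, theorems 1 and 2 hold without assumption 3, with an extra factor $\kappa$, if every sample path is a sum of at most $\kappa$ products of univariate functions; see the remark after lemma 1. The factors may differ between subjects, as when each country has its own age profiles and period effects.

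The lower bounds concern the loss $\mathcal E_1$ over the whole PPT class. We do not claim that the bounds for eigenvalues and for $C$, or the powers of $d$ and $\log n$, are optimal. Subclasses, such as stationary fields or fields with fixed eigengaps, may allow faster rates. The tuning uses $\beta$ and $B$, and we have not studied finite sample performance. For independent locations, the exact exponent remains open outside the cases listed in Section 4.

## Appendix A: Proofs

### A.1. Auxiliary results

*Lemma 1.* Suppose that $C^{[a]}\ge0$. Let $A$ and $A'$ be bounded operators acting on the first $a$ and the last $d-a$ arguments. Then inequality (5) holds for the process $(A\otimes A')X$. It also holds with the marginal covariance of the last $d-a$ arguments in place of $G_a$.

*Proof.* By equation (4),

$$\langle u\otimes v,C^{[a]}(u'\otimes v')\rangle=E(\langle X,u\otimes v'\rangle\langle X,u'\otimes v\rangle).$$

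The filtered process therefore has partial transpose $(A\otimes A')C^{[a]}(A\otimes A')^*\ge0$, so it suffices to treat $X$.

Let $h=\sum_ku_k\otimes v_k$ be a finite sum with orthonormal $v_k$, and put $\xi_{kl}=\langle X,u_k\otimes v_l\rangle$. Positivity of $C^{[a]}$ at $u_l\otimes v_k-u_k\otimes v_l$ gives $2E(\xi_{kk}\xi_{ll})\le E\xi_{kl}^2+E\xi_{lk}^2$. With Bessel's inequality,

$$\langle h,Ch\rangle=E\Big(\sum_k\xi_{kk}\Big)^2\le\sum_{k,l}E\xi_{kl}^2\le\sum_k\langle u_k,G_au_k\rangle\le\|G_a\|\,\|h\|^2.$$

Such $h$ are dense, which proves (5). Exchanging $x$ and $y$ instead of $z$ and $z'$ produces the same kernel $C^{[a]}$, which proves the last statement. ∎

*Remark.* If every path is a sum of at most $\kappa$ products, view $X$ and $h$ as Hilbert–Schmidt operators across the cut. Then $\langle X,h\rangle^2=\{\operatorname{tr}(X^*h)\}^2\le\kappa\|X^*h\|^2_{\rm HS}$, so $\|C\|\le\kappa\|G_a\|$. Filtering does not raise the rank. Assumption 3 enters theorems 1 and 2 only through lemma 1.

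*Lemma 2.* Consider $I$ samples, each consisting of $k$ independent and identically distributed symmetric $q\times q$ matrices with $\|EZ^2\|\le\sigma^2$. With $t=\{2\log(2qI)/(k\sigma^2)\}^{1/2}$, their truncated means $\hat M$ satisfy

$$E\max\|\hat M-EZ\|\le\sigma\{2\log(2qI)/k\}^{1/2}.$$

*Proof.* We follow Minsker (2018). Since $\exp\{\pm\Phi(v)\}\le1\pm v+v^2/2$ and $\log v\le v-1$,

$$\log E\exp\{\pm\Phi(tZ)\}\le\pm tEZ+(t^2\sigma^2/2)\,\mathrm{Id}.$$

Lieb's concavity theorem gives $E\operatorname{tr}\exp(H+A)\le\operatorname{tr}\exp\{H+\log E\exp(A)\}$ for fixed symmetric $H$ and random symmetric $A$ (Tropp, 2012, corollary 3.3). Applying it $k$ times yields

$$E\operatorname{tr}\exp\{\pm kt(\hat M-EZ)\}\le q\exp(kt^2\sigma^2/2).$$

Sum over signs and samples. By Jensen's inequality the expected maximum is at most $\log(2qI)/(kt)+t\sigma^2/2$. ∎

For an orthogonal projection $D$ define

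$$\nu(D)=\|DCD\|=\|C^{1/2}DC^{1/2}\|.$$

The second form shows that $D\le\sum_iD_i$ implies $\nu(D)\le\sum_i\nu(D_i)$. Put $c_1=(2r)^{2\beta}\max(B,L)$. Assumptions 1 and 2 and the definition of $l^*$ give

$$E\|X^\circ\|^2\le c_1m^{-2\beta},\qquad \nu(\mathrm{Id}-\Pi_{l^*}^{\otimes d})\le dL2^{-2\beta l^*}\le c_1d\theta. \tag{8}$$

*Lemma 3.* Fix a box, a cut $a$ and a subspace $W\subset V_1\otimes\dots\otimes V_a$. Let $M$ be the compression of $G_a^\circ$ to $W$, and let $\hat M$ be symmetric with $\|\hat M-M\|\le\Delta$. Let $F$ be the orthogonal complement in $W$ of the leading $\min(R,\dim W)$ eigenvectors of $\hat M$. Then the projection $D$ onto $F\otimes V_{a+1}\otimes\dots\otimes V_d$ satisfies

$$\nu(D)\le c_1\theta+2\Delta.$$

The same holds with the order of the arguments reversed.

*Proof.* Assume that $F\ne\{0\}$, and let $P_F$ be its projection. We have $DX=D(P_F\otimes\mathrm{Id})X^\circ$, and $(P_F\otimes\mathrm{Id})X^\circ$ is a process of the form in lemma 1. That lemma and Weyl's inequality give

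$$\nu(D)\le\|P_FG_a^\circ P_F\|\le\lambda_{R+1}(\hat M)+\Delta\le\lambda_{R+1}(M)+2\Delta.$$

By (8), $\lambda_{R+1}(M)\le c_1m^{-2\beta}/(R+1)\le c_1\theta$. ∎

*Lemma 4.* Let $Q$ be the projection onto a finite dimensional space $\mathcal W$, and let $\delta=\nu(\mathrm{Id}-Q)$. Let $\hat M$ be symmetric on $\mathcal W$ with $\|\hat M-QCQ\|\le\Delta$. The estimators formed from $\hat M$ as in step 3 satisfy

$$\mathcal E_N(\hat h)\le N(\delta+2\Delta),\qquad\sup_k|\hat\lambda_k-\lambda_k|\le\delta+\Delta,\qquad\|\hat C-C\|^2_{\rm HS}\le2B(\delta+\Delta).$$

*Proof.* The operator $M=QCQ$ has the same non-zero eigenvalues as $C^{1/2}QC^{1/2}=C-C^{1/2}(\mathrm{Id}-Q)C^{1/2}$. Hence $0\le\lambda_k-\lambda_k(M)\le\delta$ for all $k$, and Weyl's inequality gives the second claim. For $k\le\dim\mathcal W$ we have $\langle\hat h_k,C\hat h_k\rangle\ge\lambda_k(M)-2\Delta$, and for larger $k$ we have $\lambda_k\le\delta$. This gives the first claim.

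The convex set defining $\hat C$ contains $M$, so

$$\|\hat C-M\|_{\rm HS}^2\le\operatorname{tr}\{(\hat M-M)(\hat C-M)\}\le2B\Delta.$$

Also $\|C-M\|^2_{\rm HS}\le2\operatorname{tr}\{C(\mathrm{Id}-Q)C\}\le2B\delta$. The two differences are orthogonal, which gives the third claim. ∎

### A.2. Proof of theorem 1

We have $\theta\ge n^{-1/2}$ and $l^*\le\log_2n$, so $J\le cd\log n$. If $\theta>r^{-2\beta}$ or $n<Jd$, then $d^3(\log n)^2\theta$ is bounded below and the losses of the default estimators are bounded above. We may therefore exclude these cases.

*Dimensions.* In every box, for $a\le d$,

$$\dim W_a\le\min(m^d,mR)\le\min(m^d,m^{1-2\beta}/\theta)\le n\theta^2. \tag{9}$$

To verify the last step, suppose first that $\beta\le1/2$. Then $m\le\theta^{-1/(2\beta)}$ gives $m^{1-2\beta}/\theta\le\theta^{-1/(2\beta)}=n\theta^2$. If $\beta>1/2$, the minimum is largest when its two terms agree, and it then equals $\theta^{-d/(2\beta+d-1)}=n\theta^2$.

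*Estimation errors.* Condition on the groups that determine $W_a$. The matrix (7) has as its mean the compression $M_a$ of $G_a^\circ$ to $W_a$, for the following reasons.

In case (i) of step 1, the mean is the compression of $G_a$. This equals $M_a$ because the filter acts as the identity on $W_a$.

In case (ii), $(S_b,S'_b)$ has density $2^{l-1}$ on the pairs lying in a common dyadic interval of length $2^{1-l}$, and $k_l$ vanishes elsewhere. The weight $\omega$ thus integrates argument $b$ of the two locations against $k_l$. Since $k_l$ is the kernel of an orthogonal projection, the result is $G_a^\circ$.

Expansion in Legendre polynomials gives $|k_l|\le r^22^l$, so $|\omega|\le2r^2$. Write $Z=(A+A^{\rm T})/2$ with $A=\omega YY'w(x)w(y)^{\rm T}$. Then $Z^2\le(AA^{\rm T}+A^{\rm T}A)/2$. The vectors $w(x)$ and $w(y)$ are independent with identity second-moment matrix, so assumption 1 gives

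$$\|EZ^2\|\le4r^4B^2\dim W_a.$$

We use this bound as $\sigma^2$ in lemma 2, with $I=1$. By (9),

$$E\|\hat M_a-M_a\|\le c\theta(Jd\log n)^{1/2}.$$

Let $Q$ be the projection onto $\mathcal W$. Since $\dim\mathcal W\le Jn\theta^2$ and $J\le n$, the same argument gives $E\|\hat M-QCQ\|\le c\theta J(d\log n)^{1/2}$.

*Discarded directions.* Each box is the orthogonal sum of $W_d$ and the spaces $(W_a\ominus U_a)\otimes V_{a+1}\otimes\dots\otimes V_d$ for $a<d$. Subadditivity of $\nu$, lemma 3 and (8) yield

$$E\,\nu(\mathrm{Id}-Q)\le c_1d\theta+Jd\{c_1\theta+c\theta(Jd\log n)^{1/2}\}\le cd^3(\log n)^2\theta.$$

Lemma 4 now gives the bound.

Finally, the procedure forms at most $Jd$ truncated means, of matrices of order at most $Jn$. Within a box, the basis of $U_a$ is evaluated from the bases of $U_{a-1}$ and $V_a$ by one matrix–vector product. The cost is therefore polynomial. ∎

Without assumption 3, we can apply step 3 to the whole range of $\Pi_{l^*}^{\otimes d}$, using all subjects and $\theta=n^{-\alpha_0}$. Its dimension is at most $n\theta^2$. Lemmas 2 and 4 and (8) show that $n^{-\alpha_0}$ is attained up to a logarithm, as stated in Section 1.

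### A.3. Proof of theorem 2

Again $J\le cd\log n$, and we may assume that $\theta\le r^{-2\beta}$.

*Approximation.* In each box, run the sweep from both ends with the true marginal covariances of $X^\circ$. The projections retained by the two sweeps commute, and their product projects onto $U_{a_0-1}\otimes V_{a_0}\otimes U'_{a_0+1}$. The discarded projection is thus at most the sum of the two one-sided discarded projections. By lemma 3 with $\Delta=0$ and by (8), some admissible space has $\nu(\mathrm{Id}-Q)\le2c_1Jd\theta$.

By lemma 4, this space contains an orthonormal $N'$-tuple that explains variance at least $\sum_{k\le N}\lambda_k-2c_1NJd\theta$. Passing to its neighbour in $\mathcal H$ loses at most $2NB/n\le2NB\theta$.

*Construction of $\mathcal H$.* Put $\rho=m^{-2\beta}/\theta\ge R$. Each inclusion in a chain is described by a matrix with orthonormal columns. The number of its entries, and also the dimension of $U_{a_0-1}\otimes V_{a_0}\otimes U'_{a_0+1}$, is at most

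$$P(m)=m\,\min(\rho,m^{a_0-1})\,\min(\rho,m^{d-a_0}).$$

On $1\le m\le\theta^{-1/(2\beta)}$, $\log P$ is piecewise linear in $\log m$, and $P(1)=1$. Its maximum is therefore attained where $\rho$ equals $m^{d-a_0}$, $m^{a_0-1}$ or 1. At these points $P=m^j$ and $\rho=m^{\lfloor j/2\rfloor}$, with $j=d$, $2a_0-1$ and 1 respectively. Hence

$$P(m)\le\max_{j\le d}\theta^{-j/(2\beta+\lfloor j/2\rfloor)}=n\theta^2.$$

An orthonormal $N'$-tuple in an admissible space is thus described by at most $J(d+N)n\theta^2$ numbers in $[-1,1]$: the entries of the inclusion matrices and the coefficients of the functions. The inclusions are isometries. So, if two descriptions differ by at most $\eta$ in each entry, corresponding functions differ by at most $(d+J^{1/2})n^{1/2}\eta$.

Divide the parameter cube into cells of side at most $\eta=n^{-3/2}/(d+J^{1/2})$. Select one valid description from each cell that contains one. This defines $\mathcal H$, and

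$$\log(2|\mathcal H|)\le cJ(d+N)n\theta^2\log(nd).$$

*Selection.* For $h\in\mathcal H$, the variable $YY'\sum_kh_k(S)h_k(S')$ has mean $\sum_k\langle h_k,Ch_k\rangle$ and second moment at most $B^2N$. By lemma 2 with $q=1$ and $I=|\mathcal H|$, the expected largest error of the truncated means is at most $cN\theta\{Jd\log(nd)\}^{1/2}$. Selecting the maximizer loses at most twice the largest error. All the losses add up to at most $cNd^2(\log n)\theta$. ∎

### A.4. Proof of theorem 3

Constants may now depend on $d$ and $\beta$.

*Reduction to matrices.* Fix a smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi^2=1$. For an integer $m$, put $u_i(s)=m^{1/2}\varphi(ms-i+1)$, $i\le m$. For $j\le d$, the $p=m^j$ products $f_{\mathbf i}(s)=\prod_{a\le j}u_{i_a}(s_a)$ are orthonormal and have disjoint supports. Let $X$ have centred Gaussian coefficients in this system, with a covariance matrix $\Sigma$ that has constant diagonal. Then $\operatorname{var}\{X(s)\}\le c\operatorname{tr}\Sigma$.

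For $v$ in the span of the $u_i$, Taylor's formula gives

$$\|v-\Pi_lv\|^2\le\min\{1,c(m2^{-l})^{2r}\}\|v\|^2\le c(m2^{-l})^{2\beta}\|v\|^2.$$

Hence, for a small constant $c_2$, the condition

$$\operatorname{tr}\Sigma\le c_2m^{-2\beta} \tag{10}$$

implies that $\operatorname{var}\{X(s)\}\le1$ and that assumptions 1 and 2 hold with $B=4$ and $L=1$. Assumption 3 holds if the matrix partial transposes $\Sigma^{[a]}$, $a<j$, are positive semidefinite.

*A testing bound.* Let $\Omega$ contain at least half of the points of $\{\pm p^{-1/2}\}^p$, where $p\ge64$, and let $\gamma$ be uniform on $\Omega$. Put $f_\gamma=\sum\gamma_{\mathbf i}f_{\mathbf i}$, so that $|f_\gamma|\le c$. Suppose that

$$\Sigma_\gamma=\tau(\gamma\gamma^{\rm T}+A_\gamma),\qquad A_\gamma\ge0,\quad\|A_\gamma\|\le1/4. \tag{11}$$

Suppose also that every corresponding law of the data has Kullback–Leibler divergence at most $p/64$ from one fixed law. We claim that the average risk of any estimator $\hat h_1$ is at least $\tau/3$.

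The mutual information between $\gamma$ and the data is at most $p/64$. For a fixed unit function $h$, Hoeffding's inequality gives $\Pr(\langle h,f_\gamma\rangle^2\ge1/4)\le4\exp(-p/8)$. Apply the data processing inequality to the joint law of $(\gamma,\hat h_1)$ and the product of its marginals. This yields

$$\Pr(\langle\hat h_1,f_\gamma\rangle^2\ge1/4)\le\frac{p/64+\log2}{p/8-\log4}\le\frac13.$$

Outside this event $\langle\hat h_1,C\hat h_1\rangle\le\tau/2$, whereas $\lambda_1\ge\tau$. The claim follows.

We need two further facts. First, for a matrix $g$, the partial transpose of $\operatorname{vec}(g)\operatorname{vec}(g)^{\rm T}$ is the map

$$\mathcal A_g:H\mapsto gH^{\rm T}g,\qquad\|\mathcal A_g\|\le\|g\|^2. \tag{12}$$

Second, a $q_1\times q_2$ matrix $g$ of independent random signs satisfies (Vershynin, 2018, theorem 4.4.5)

$$\Pr\{\|g\|>c(q_1^{1/2}+q_2^{1/2}+t)\}\le2\exp(-t^2),\qquad t>0. \tag{13}$$

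*Parts (a) and (b).* Here $A_\gamma=A$ will not depend on $\gamma$, and the fixed law is that for $\Sigma=\tau A$. Given the locations, the covariance matrix of $(Y,Y')$ changes from some $\Lambda\ge\mathrm{Id}$ to $\Lambda+\tau vv^{\rm T}$, where $v=(f_\gamma(S),f_\gamma(S'))^{\rm T}$. With $\zeta=\tau v^{\rm T}\Lambda^{-1}v\le c\tau$, the divergence is $\{\zeta-\log(1+\zeta)\}/2\le\zeta^2/4$. This bound is uniform in the locations. By the chain rule, the total divergence is at most $cn\tau^2$ for every design.

For part (a), take $j=d$, $A=0$, $m=\lceil n^{1/(4\beta+d)}\rceil$ and $\tau=c_3m^{-2\beta}$. For small $c_3$, condition (10) holds and $cn\tau^2\le p/64$. The testing bound gives part (a).

For part (b), let $j\in\{1,d\}$. Arranged as a matrix across any cut $a<j$, $\gamma$ has at most $m^{j-1}$ rows and at most $m^{j-1}$ columns. By (13) there is a constant $K$ such that, for at least half of all sign vectors, all these matrices have squared norm at most $K/m$. Let $\Omega$ consist of these vectors, and put $A=(K/m)\mathrm{Id}$. By (12), $\Sigma_\gamma$ is PPT. Its trace is $\tau(1+Km^{j-1})$. Take

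$$m=\lceil n^{1/(4\beta+3j-2)}\rceil,\qquad\tau=c_3m^{-(2\beta+j-1)}.$$

For small $c_3$ and large $n$, conditions (10) and (11) hold and $cn\tau^2\le p/64$. The choices $j=1$ and $j=d$ give the two exponents in equation (3).

*Part (c).* Take $j=d$. We need a PPT matrix of the form (11) with a smaller trace, and we now let $A_\gamma$ depend on $\gamma$.

For an interval $I\subset\{1,\dots,d\}$, put $e(I)=d-|I|$. Arrange $\gamma$ as a matrix $\gamma_I$ whose rows are indexed by the arguments in $I$. Let $T_I$ act as $\gamma_I\gamma_I^{\rm T}$ on those arguments and as the identity on the others. Then $T_I\ge0$, its diagonal entries all equal $m^{e(I)}/p$, and $\operatorname{tr}T_I=m^{e(I)}$. Call $I$ *long* if $|I|>d/2$.

If cut $a$ does not split $I$, then $T_I^{[a]}=T_I$. If it splits $I$ into $I_1$ and $I_2$, then

$$T_I^{[a]}\ge-T_{I_1},\qquad T_I^{[a]}\ge-T_{I_2}. \tag{14}$$

To see this, fix the indices outside $I$ and view the resulting slice of $\gamma$ as a matrix $g$ across the cut. The quantity $\langle H,\mathcal A_gH\rangle=\operatorname{tr}\{(H^{\rm T}g)^2\}=\operatorname{tr}\{(gH^{\rm T})^2\}$ is at least $-\|H^{\rm T}g\|^2_{\rm HS}$ and at least $-\|gH^{\rm T}\|_{\rm HS}^2$. Summing over slices gives (14).

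Next we claim that, for $K=c\log m\ge1$ with $c$ large, at least half of all sign vectors satisfy the following bounds for every long $I$:

$$\|T_I\|\le Km^{-e(I)}, \tag{15}$$

$$\|T_I^{[a]}\|\le Kp^{-1/2}\quad\text{if cut $a$ splits $I$ into two parts, neither of them long.} \tag{16}$$

Bounds like (16) are familiar for Wishart matrices (Aubrun, 2012). The number of conditions depends only on $d$. By Markov's inequality it therefore suffices to bound expectations under independent signs. For (15) this follows from (13).

For (16), the numbers $q_1=m^{|I_1|}$, $q_2=m^{|I_2|}$ and $q_0=m^{e(I)}$ are at most $p^{1/2}$, and their product is $p$. We have $\|T_I^{[a]}\|=p^{-1}\|\sum_{i\le q_0}\mathcal A_{g_i}\|$, where the $g_i$ are independent $q_1\times q_2$ sign matrices, and $E\mathcal A_g=\mathrm{Id}$.

For fixed $(x,z)$, the products $g_{xz'}g_{yz}$, indexed by $(y,z')$, are distinct monomials in the signs and hence orthonormal. Each entry of $gH^{\rm T}g$ thus has second moment $\|H\|^2_{\rm HS}$, so $E\mathcal A_g^2=q_1q_2\,\mathrm{Id}$. By (12) and (13), $E\max_i\|\mathcal A_{g_i}\|^2\le cp$.

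For independent centred symmetric matrices $Z_i$ of order at most $p$, theorem I of Tropp (2016) gives

$$E\Big\|\sum Z_i\Big\|\le c\Big(\log p\,\Big\|\sum EZ_i^2\Big\|\Big)^{1/2}+c\log p\,\big(E\max_i\|Z_i\|^2\big)^{1/2}.$$

With $Z_i=\mathcal A_{g_i}-\mathrm{Id}$, we obtain $E\|\sum\mathcal A_{g_i}\|\le q_0+cp^{1/2}\log p$. This proves the claim.

Let $\Omega$ be the set on which (15) and (16) hold. Put $c_4=\sum_{I\text{ long}}2^{e(I)}$ and

$$\Sigma_\gamma=\tau\Big(\sum_{I\text{ long}}2^{e(I)}T_I+c_4Kp^{-1/2}\,\mathrm{Id}\Big).$$

We check that this matrix is PPT. Fix a cut. An unsplit long interval contributes $2^{e(I)}T_I\ge0$ to the partial transpose of the sum. If a split interval has a long part $I'$, bound its contribution below by $-2^{e(I)}T_{I'}$, using (14). The interval $I'$ is itself unsplit. The intervals charged to it extend it across the cut by $1,2,\dots$ arguments, so their weights add up to less than its own weight $2^{e(I')}$. By (16), the multiple of the identity absorbs all remaining split intervals. Hence $\Sigma_\gamma^{[a]}\ge0$.

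The full interval contributes $\gamma\gamma^{\rm T}$. By (15) the other terms have total norm at most $2c_4K/m$, so (11) holds for large $m$. Since $\|T_I\|^2_{\rm HS}\le\|T_I\|\operatorname{tr}T_I\le K$,

$$\operatorname{tr}\Sigma_\gamma\le2c_4K\tau p^{1/2},\qquad\|\Sigma_\gamma\|_{\rm HS}\le2c_4K\tau.$$

The diagonal of $\Sigma_\gamma$ does not depend on $\gamma$. As the $f_{\mathbf i}$ have disjoint supports, neither does the variance function of $X$. Take as the fixed law the one under which $Y$ and $Y'$, given the locations, are independent centred normal variables with their true variances.

The true conditional correlation $\varrho$ satisfies $|\varrho|\le\min\{1/2,|C(S,S')|\}$. The conditional divergence is thus $-\frac12\log(1-\varrho^2)\le C(S,S')^2$. For independent uniform locations, the total divergence is at most $n\|\Sigma_\gamma\|_{\rm HS}^2$. Now choose

$$m=\lceil n^{1/(4\beta+2d)}\rceil,\qquad\tau=c_3m^{-2\beta-d/2}/K.$$

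For small $c_3$, condition (10) holds and the divergence is at most $p/64$. Since $\tau$ is of order $n^{-\alpha_3}/\log n$, the testing bound completes the proof. ∎

### A.5. Proof of proposition 1

Let $f(s)=\prod_{a\in A}\operatorname{sgn}(s_a-1/2)$ and $X=\xi f$, where $\xi$ is a random sign. Given an example $(x,y)$, draw $S$ uniformly from the subcube with sign pattern $x$ and put $Y=2\xi y$. Two examples with a common $\xi$ form one subject. In the parity case these data follow the model of Section 2.1, and assumptions 1–3 hold with $B=4$ and $L=1$.

Choose $n$ polynomial in $d$ so that $E(\mathcal E_1)\le1/20$. With probability at least $0.9$, the output satisfies $\langle\hat h_1,f\rangle^2\ge1/2$. Let $h$ be $\hat h_1$ truncated to $[-10,10]$. Truncation changes $\langle\hat h_1,f\rangle$ by at most $\|\hat h_1\|^2/10=0.1$.

On a fresh example, the bounded variable $2yh(S)$ then has a mean of absolute value above $0.6$. When the labels are independent signs, its mean is 0. A constant number of further examples separates the two cases. ∎
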